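# SHARP MEMORY THRESHOLDS FOR ACTIVE CONSTRAINT IDENTIFICATION BY PROJECTED STOCHASTIC SUBGRADIENT METHOD WITH CONJUGATE GRADIENT-LIKE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic subgradient method of Sekine and Iiduka projects its iterates but not its direction $\mathsf d_t=-\mathsf G_t+\beta_t\mathsf d_{t-1}$. We ask whether the outward component stored in this direction can hold the iterates exactly on the constraints that determine the solution. The objective is $c$-strongly convex and may be nonsmooth. The step sizes are $2(1-\beta_{t+1})/(c(t+1))$, and the memory $\tau_t=1/(1-\beta_t)$ is any deterministic, nondecreasing, concave sequence that starts at 1 and has slope at most $1/20$. For stochastic subgradients with bounded second moments, the mean squared distance to the solution is $\mathcal O(t^{-1})$, with a constant independent of the memory. Call a constraint essential if deleting it lowers the optimal value. We prove that the essential constraints of every such problem are almost surely active for all large $t$ if and only if $\sum_t(1-\beta_t)^2<\infty$. For bounded stochastic subgradients, the corresponding necessary and sufficient condition is $\tau_t/\log t\to\infty$. No constraint qualification is used.

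2020 *Mathematics Subject Classification.* 90C15, 90C25.

*Key words and phrases.* active constraint identification, conjugate gradient-like direction, nonsmooth optimization, projected stochastic subgradient method.

## 1. Introduction

We study the following problem.

**Problem 1.1.** Let $X\subset\mathbb R^n$ be nonempty, closed, and convex, and let $f\colon\mathbb R^n\to\mathbb R$ be $c$-strongly convex. Find the minimizer $w^\star$ of $f$ over $X$, given

(i) independent, identically distributed samples $\xi_0,\xi_1,\ldots$ of a random vector $\xi$;

(ii) a measurable oracle $\mathsf G$ with $\mathsf g(w):=\mathbb E[\mathsf G(w,\xi)]\in\partial f(w)$ for all $w\in X$;

(iii) a bound $\mathbb E[\|\mathsf G(w,\xi)\|^2]\le B^2$ for all $w\in X$.

Some results use the stronger condition

(iv) $\|\mathsf G(w,\xi)\|\le B$ for all $w\in X$ and all $\xi$.

An example satisfying (iv) is the support vector machine with bounded data, all variables regularized, and $X=[0,R]^n$. Its objective is nonsmooth, and the active constraints $w^{(i)}=0$ tell us which features are discarded.

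Building on the conjugate gradient-like direction of [7], Sekine and Iiduka [14] proposed the iteration
$$
\mathsf d_t:=-\mathsf G_t+\beta_t\mathsf d_{t-1},\qquad w_t:=P_X(w_{t-1}+\gamma_t\mathsf d_t)\qquad(t\ge1),\tag{1.1}
$$
where $\mathsf G_t:=\mathsf G(w_{t-1},\xi_{t-1})$. We take $w_0\in X$ and $\mathsf d_0:=0$. For $\beta_t\le1/t$ and $\gamma_t=2/(c(t+1))$, they proved $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-1})$, which is also the rate for $\beta_t=0$ [8].

The projection in (1.1) never alters $\mathsf d_t$. When the iterate rests on the boundary, the direction therefore accumulates a component normal to $X$. The analysis in [14] treats the memory as an error term. We ask instead *how much memory is needed for this component to keep the iterates on the boundary permanently, and whether that memory costs anything in the rate.*

**Definition 1.2.** Suppose that $X=\{w\in Y\colon h(w)\le0\}$, where $Y$ is closed and convex and $h\colon\mathbb R^n\to\mathbb R$ is convex. The constraint $h\le0$ is *essential* if
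$$
\Delta:=f(w^\star)-\min_Y f>0 .
$$
Its *condition number* is $\kappa:=B^2/(c\Delta)$. The method *identifies* the constraint if, almost surely, $h(w_t)=0$ for all large $t$.

For instance, if $f(w)=cw^2/2+\delta w$ with $\delta>0$ and the constraint is $w\ge0$, then $\kappa=2B^2/\delta^2$.

The classical projected stochastic gradient method fails to identify constraints [4, 11]. Identification has been proved for dual averaging [4, 9], a momentum variant of it [6], variance-reduced methods [3, 11], and a normal map method [12]. Several of these results allow regularizers or nonconvex losses. In all of them, however, the sampled part of the objective is smooth, so that there is a gradient at the solution to be estimated. In Problem 1.1 the subgradients may oscillate forever, and the classical method can fail even without noise (Example 4.3). Averaging of subgradients is itself an established device for proving convergence on nonsmooth problems [13].

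Larger $\beta_t$ has also been studied. Alacaoglu et al. [1] allow a constant $\beta$ in projected Adam-type methods with unprojected memory, and their regret bounds contain the factor $1/(1-\beta)$. Such a factor would spoil the $\mathcal O(t^{-1})$ rate here, because identification forces $\beta_t\to1$. Tao et al. [15] let the momentum tend to 1 in the projected heavy-ball method. That method remembers only $w_t-w_{t-1}$, so it discards the normal component.

We keep the recursion (1.1) and its name, but allow the following parameters.

**Definition 1.3.** Put $\tau_t:=1/(1-\beta_t)$. A deterministic schedule is *regular* if $\tau_1=1$, the increments $\tau_{t+1}-\tau_t$ form a nonincreasing sequence in $[0,1/20]$, and
$$
\gamma_t:=\frac{2(1-\beta_{t+1})}{c(t+1)} .
$$

Examples are $\tau_t=1$, $\tau_t=1+(t^a-1)/20$ with $a\in(0,1]$, and $\tau_t=1+\min\{(t-1)/20,\,A\log t\}$ with $A>0$. For regular schedules we prove three things.

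- The rate is $\mathbb E[\|w_t-w^\star\|^2]\le26B^2/(c^2(t+1))$, however long the memory is.
- Under (iii), the worst-case probability that an essential constraint is inactive at some time $s\ge t$ is $\min\{1,\kappa\sum_{s\ge t}(1-\beta_s)^2\}$, up to absolute constant factors, for every $\kappa\ge400$.
- Under (iv), the worst-case threshold for identification is a memory of order $\kappa\log t$, again for every $\kappa\ge400$.

In particular, the choice $\beta_t\le1/t$ of [14] can fail to identify a constraint with any step sizes. We know of no earlier identification bounds for a nonsmooth sampled objective, and of no earlier necessary and sufficient conditions on the memory.

Section 2 collects the tools. Section 3 proves the rate and the identification bounds. Section 4 gives the examples that show sharpness, and Section 5 summarizes the results and their limits.

## 2. Mathematical preliminaries

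The normal cone to $X$ at $w\in X$ is $N_X(w):=\{\nu\colon\langle\nu,u-w\rangle\le0\ (u\in X)\}$. The metric projection satisfies $z-P_X(z)\in N_X(P_X(z))$. Strong convexity means that
$$
f(u)\ge f(w)+\langle g,u-w\rangle+\frac c2\|u-w\|^2\qquad(u,w\in\mathbb R^n,\ g\in\partial f(w)).\tag{2.1}
$$
Together with the optimality of $w^\star$ and $\|\mathsf g(w)\|\le B$, it gives
$$
f(w)-f(w^\star)\ge\frac c2\|w-w^\star\|^2,\qquad\|w-w^\star\|\le\frac Bc\qquad(w\in X).\tag{2.2}
$$
For an essential constraint, let $y$ minimize $f$ over $Y$. Quadratic growth at $y$, and (2.1) at $w^\star$, give $c\|y-w^\star\|^2/2\le\Delta\le B^2/(2c)$. Hence
$$
\|y-w^\star\|^2\le2\Delta/c,\qquad\kappa\ge2.\tag{2.3}
$$

Let $\mathcal F_t:=\sigma(\xi_0,\ldots,\xi_{t-1})$ and $\zeta_t:=\mathsf G_t-\mathsf g(w_{t-1})$. Then $\mathbb E[\zeta_t|\mathcal F_{t-1}]=0$ and $\mathbb E[\|\zeta_t\|^2|\mathcal F_{t-1}]\le B^2$. The next two facts are standard. The first follows from optional stopping, and the second from Hoeffding's lemma [5].

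**Proposition 2.1.** *Let $W_s\ge0$ be integrable and $\mathcal F_s$-measurable. Suppose that $\mathbb E[W_s|\mathcal F_{s-1}]\le W_{s-1}+\varepsilon_s$ for $s>t$, where $\varepsilon_s\ge0$ is $\mathcal F_{s-1}$-measurable. Then, for $u>0$,*
$$
u\,\mathbb P\Big(\sup_{s\ge t}W_s>u\Big)\le\mathbb E[W_t]+\sum_{s>t}\mathbb E[\varepsilon_s].
$$

**Proposition 2.2.** *Under (iv), if each $z_s$ is $\mathcal F_{s-1}$-measurable, then*
$$
\mathbb E\Big[\exp\sum_{s=1}^t\Big(\langle\zeta_s,z_s\rangle-\frac{B^2}2\|z_s\|^2\Big)\Big]\le1 .
$$

We write
$$
\theta_t:=1-\beta_t,\qquad\lambda_t:=\tau_t-1,\qquad\Theta_t:=\sum_{s\ge t}\theta_s^2,\qquad\pi_{s,t}:=\beta_{s+1}\cdots\beta_t,
$$
with $\pi_{t,t}:=1$.

**Lemma 2.3.** *A regular schedule satisfies, for $1\le s\le t$,*
$$
\lambda_t\le\frac{t-1}{20},\qquad\tau_t\le t,\qquad t(\lambda_{t+1}-\lambda_t)\le\lambda_{t+1},\tag{2.4}
$$
$$
\pi_{s,t}\le\frac st,\qquad\frac{20}{21}\tau_t\le\sum_{j=1}^t\pi_{j,t}\le\tau_t,\qquad\Theta_t\ge\max\{20\theta_t,\ t\theta_t^2\}.\tag{2.5}
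$$
*Moreover, if $r_s\ge0$ and $\sum_{s\le T}r_s\le\rho T$ for all $T$, then*
$$
\sum_{s>t}\theta_s^2r_s\le2\rho\,\Theta_t.\tag{2.6}
$$

*Proof.* The inequalities (2.4) are immediate from Definition 1.3. They imply $\beta_i\le(i-1)/i$, so $\pi_{s,t}\le s/t$.

The sum $\sigma_t:=\sum_j\pi_{j,t}$ satisfies $\sigma_1=1$ and $\sigma_t=1+\beta_t\sigma_{t-1}$. Its two bounds follow by induction from $\tau_t-1/20\le\tau_{t-1}\le\tau_t$ and $\beta_t\tau_t=\tau_t-1$.

For $s\ge t$ we have $\tau_s\le\tau_t+(s-t)/20$ and, by concavity, $\tau_s\le s\tau_t/t$. Comparison with integrals gives the two lower bounds on $\Theta_t$.

Finally, summation by parts with the nonincreasing weights $\theta_{\max\{s,t\}}^2$ bounds the left side of (2.6) by $\rho(t\theta_t^2+\Theta_t)\le2\rho\Theta_t$. □

## 3. Convergence rate and identification analysis

Throughout this section, $(w_t)$ is generated by (1.1) for Problem 1.1 with a regular schedule. We have not optimized the constants.

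**Theorem 3.1.** *For all $t\ge0$,*
$$
\mathbb E\big[\|w_t-w^\star\|^2\big]\le\frac{26B^2}{c^2(t+1)} .
$$

**Theorem 3.2.** *Let $h\le0$ be an essential constraint with condition number $\kappa$.*

(a) *For all $t\ge1$,*
$$
\mathbb P\big(h(w_s)<0\text{ for some }s\ge t\big)\le10^3\,\kappa\sum_{s\ge t}(1-\beta_s)^2 .
$$
*In particular, the constraint is identified if $\sum_t(1-\beta_t)^2<\infty$.*

(b) *Under (iv), for all $t\ge1$,*
$$
\mathbb P\big(h(w_t)<0\big)\le4t^2\exp\Big(-\frac{\tau_t}{10^5\kappa}\Big).
$$
*In particular, the constraint is identified if $\tau_t\ge4\cdot10^5\kappa\log t$ for all large $t$.*

Under (iv) with $\tau_t=1+(t-1)/20$, summing (b) shows that, with probability at least $1-\varepsilon$, every iterate after the first $\mathcal O(\kappa\log(\kappa/\varepsilon))$ satisfies $h(w_t)=0$.

The theorem also applies to degenerate systems of constraints.

**Corollary 3.3.** *Let $X=\{w\colon h_i(w)\le0\ (i=1,\ldots,k)\}$ with convex $h_i\colon\mathbb R^n\to\mathbb R$, and put $I(w):=\{i\colon h_i(w)=0\}$. Assume either that $\sum_t(1-\beta_t)^2<\infty$, or that (iv) holds and $\tau_t/\log t\to\infty$. Then, almost surely, for all large $t$,*
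$$
I(w_t)\subset I(w^\star)\quad\text{and}\quad w^\star\text{ minimizes }f\text{ over }\{w\colon h_i(w)\le0\ (i\in I(w_t))\}.
$$
*If deleting any one constraint in $I(w^\star)$ lowers the optimal value, then $I(w_t)=I(w^\star)$ for all large $t$, almost surely.*

### 3.1. Two pathwise inequalities

Define
$$
v_t:=\frac{w_t-w_{t-1}}{\gamma_t},\qquad\nu_t:=\mathsf d_t-v_t\in N_X(w_t),\qquad p_t:=\beta_tv_{t-1}-\mathsf G_t,
$$
$$
e_t:=f(w_t)-f(w^\star),\qquad H_t:=\|p_t\|^2+ct\lambda_te_{t-1},
$$
with $v_0=\nu_0=p_0:=0$ and $H_0=e_{-1}:=0$.

The stored component $\nu_t$ can be of order $\tau_t$, but the next lemma shows that it never adds to the energy $H_t$. Monotonicity plays a similar dissipative role in the continuous-time systems of [2].

**Lemma 3.4.** *For all $t\ge1$,*
$$
\|v_t\|\le\|p_t\|,\qquad\langle\mathsf d_t,v_t\rangle\le\|p_t\|^2,\tag{3.1}
$$
$$
H_t\le H_{t-1}-\theta_t\|p_{t-1}\|^2+2c\lambda_te_{t-2}+\|\mathsf G_t\|^2-2\beta_t\langle\zeta_t,v_{t-1}\rangle.\tag{3.2}
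$$

*Proof.* The normal cone inequalities at $w_t$ and $w_{t-1}$ give $\langle\nu_t,v_t\rangle\ge0\ge\langle\nu_{t-1},v_t\rangle$. Since $\mathsf d_t=v_t+\nu_t=p_t+\beta_t\nu_{t-1}$, we get
$$
\|v_t\|^2\le\langle\mathsf d_t,v_t\rangle\le\langle p_t,v_t\rangle,
$$
which implies (3.1).

For $t=1$, (3.2) is an equality. For $t\ge2$, convexity gives $\langle\mathsf g(w_{t-1}),v_{t-1}\rangle\ge(e_{t-1}-e_{t-2})/\gamma_{t-1}$, and $2\beta_t/\gamma_{t-1}=ct\lambda_t$. Expanding $\|p_t\|^2$ and using $\beta_t^2\|v_{t-1}\|^2\le\beta_t\|p_{t-1}\|^2$, we find
$$
H_t\le\beta_t\|p_{t-1}\|^2+ct\lambda_te_{t-2}+\|\mathsf G_t\|^2-2\beta_t\langle\zeta_t,v_{t-1}\rangle .
$$
It remains to note that $t\lambda_t-(t-1)\lambda_{t-1}\le2\lambda_t$ by (2.4). □

The second inequality compares $w_s$ with a moving point $u_s$. This device is due to Zamani and Glineur [16], and Liu and Zhou [10] used it for high-probability bounds. The linear weights are those of [8].

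Fix $T\ge1$ and numbers $\ell_{-1}=\ell_0\ge\ell_1\ge\cdots\ge\ell_T>0$ such that
$$
\alpha_s:=1-\ell_s/\ell_{s-1}\le\theta_T/20\qquad(0\le s\le T).
$$
Put $u_0:=w^\star$ and $u_s:=(1-\alpha_s)u_{s-1}+\alpha_sw_s\in X$, and define
$$
x_s:=\frac{w_s-u_s}{\ell_s},\qquad A_s:=\frac c2(s+1)(s-\lambda_{s+1})\ge\frac{19}{40}cs(s+1),
$$
$$
z_s:=(s+1)x_s+\frac{6\beta_{s+1}}{c\ell_s}v_s,\qquad q_s:=\frac{3\big((s+1)\alpha_{s+1}\lambda_{s+1}+2\lambda_{s+2}\big)}{\ell_{s+1}},
$$
$$
R_s:=\frac{s+1}{\ell_s}\big(f(w_s)-f(u_s)\big)-q_se_s+\frac{A_s(\ell_{s-1}-\ell_s)}2\|x_s\|^2+\frac{\theta_{s+1}}{2c\ell_s}\|p_s\|^2 .
$$

**Lemma 3.5.** *With this notation,*
$$
\frac{A_T\ell_{T-1}}4\|x_T\|^2+\frac{H_T}{2c\ell_{T-1}}+\sum_{s=0}^{T-1}R_s\le\sum_{s=0}^{T-1}\Big(\frac{3\|\mathsf G_{s+1}\|^2}{c\ell_s}-\langle\zeta_{s+1},z_s\rangle\Big).\tag{3.3}
$$

*Proof.* We have $x_t=(w_t-u_{t-1})/\ell_{t-1}=x_{t-1}+\gamma_tv_t/\ell_{t-1}$. Put $D_t:=\langle\mathsf d_t,x_t\rangle$. Since $u_t\in X$, we have $D_t\ge\langle v_t,x_t\rangle$. This and (3.1) give
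$$
\frac12\|x_t\|^2\le\frac12\|x_{t-1}\|^2+\frac{\gamma_t}{\ell_{t-1}}D_t,\qquad D_t\le\beta_tD_{t-1}-\langle\mathsf G_t,x_{t-1}\rangle+\frac{\gamma_t}{\ell_{t-1}}\|p_t\|^2.\tag{3.4}
$$
Let
$$
U_t:=\tfrac12A_t\ell_{t-1}\|x_t\|^2+(t+1)\beta_{t+1}D_t,
$$
so that $U_0=0$. Since $A_t\gamma_t+(t+1)\beta_{t+1}=t$, the first part of (3.4) gives $U_t\le\frac12A_t\ell_{t-1}\|x_{t-1}\|^2+tD_t$.

Now insert the second part of (3.4) with $t=s+1$. Use $A_{s+1}-A_s\le c(s+1)$, the bound $t\gamma_t\le2\theta_{t+1}/c$, and
$$
\langle\mathsf g(w_s),x_s\rangle\ge\frac{f(w_s)-f(u_s)}{\ell_s}+\frac{c\ell_s}2\|x_s\|^2,
$$
which follows from (2.1). The result is
$$
\begin{aligned}
U_{s+1}\le U_s&-\frac{A_s(\ell_{s-1}-\ell_s)}2\|x_s\|^2-\frac{s+1}{\ell_s}\big(f(w_s)-f(u_s)\big)\\
&+\frac{2\theta_{s+2}}{c\ell_s}\|p_{s+1}\|^2-(s+1)\langle\zeta_{s+1},x_s\rangle .
\end{aligned}\tag{3.5}
$$
Add to this $3/c$ times the identity
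$$
\frac{H_{s+1}}{\ell_s}-\frac{H_s}{\ell_{s-1}}=\frac{H_{s+1}-H_s+\alpha_sH_s}{\ell_s},
$$
bound $H_{s+1}-H_s$ by (3.2), and sum over $0\le s<T$.

On the right side, the energy terms contribute $\sum_{s=0}^{T-2}q_se_s\le\sum_{s=0}^{T-1}q_se_s$. For $1\le s<T$, the total coefficient of $\|p_s\|^2$ is
$$
\frac{2\theta_{s+1}}{c\ell_{s-1}}+\frac{3(\alpha_s-\theta_{s+1})}{c\ell_s}\le-\frac{\theta_{s+1}}{2c\ell_s}.
$$
The term $2\theta_{T+1}\|p_T\|^2/(c\ell_{T-1})$ remains.

To absorb it, use $D_T\ge-\|p_T\|\|x_T\|$, Young's inequality, and $(T+1)\beta_{T+1}\le T$:
$$
U_T\ge\frac{A_T\ell_{T-1}}4\|x_T\|^2-\frac{(T+1)^2\beta_{T+1}^2}{A_T\ell_{T-1}}\|p_T\|^2\ge\frac{A_T\ell_{T-1}}4\|x_T\|^2-\frac{5\beta_{T+1}}{2c\ell_{T-1}}\|p_T\|^2 .
$$
The two terms in $\|p_T\|^2$ total at most $5H_T/(2c\ell_{T-1})$. Subtracting this from $3H_T/(c\ell_{T-1})$ gives (3.3). □

### 3.2. Proof of Theorem 3.1

The case $t=0$ follows from (2.2). For $T\ge1$, take $\ell_s\equiv1$. Then $u_s=w^\star$ and $q_s=6\lambda_{s+2}\le0.3(s+1)$. Taking expectations in (3.3) gives
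$$
\frac{A_T}4\mathbb E\big[\|w_T-w^\star\|^2\big]+\frac{\mathbb E[H_T]}{2c}+\sum_{s=0}^{T-1}\mathbb E\Big[0.7(s+1)e_s+\frac{\theta_{s+1}}{2c}\|p_s\|^2\Big]\le\frac{3TB^2}c .
$$
Every term on the left is nonnegative, and $A_T\ge19cT(T+1)/40$. This proves the theorem. □

The same inequality, used at $T$ and at $T+1$, yields
$$
\mathbb E[H_T]\le6TB^2,\qquad\sum_{s=1}^Ts\,\mathbb E[e_{s-1}]\le\frac{5TB^2}c,\qquad\sum_{s=1}^T\theta_{s+1}\mathbb E\big[\|p_s\|^2\big]\le12TB^2.\tag{3.6}
$$

### 3.3. A criterion for leaving the constraint

Let $y$ be as in (2.3) and put $y_s:=y-w_{s-1}$. Define
$$
K_t:=\theta_t^2H_t,\qquad Q_t:=\sum_{s=1}^t\pi_{s,t}\gamma_s\|p_s\|^2,\qquad Z_t:=\sum_{s=1}^t\pi_{s,t}\Big(\langle\zeta_s,y_s\rangle-\frac c2\|y_s\|^2\Big).
$$
If $\tau_t\ge2$, then $t\lambda_t\ge20\lambda_t^2\ge5\tau_t^2$. Hence (2.2) implies
$$
c^2\|w_{t-1}-w^\star\|^2\le K_t\qquad(\tau_t\ge2).\tag{3.7}
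$$

**Lemma 3.6.** *If $\tau_t\ge2$ and $h(w_t)<0$, then at least one of the following holds:*
$$
K_t>c\Delta/64,\qquad\theta_tQ_t>\Delta/4,\qquad\theta_tZ_t>\Delta/4 .
$$

*Proof.* Put $J_s:=\langle\mathsf d_s,w_s-y\rangle$. By (3.1),
$$
J_s\le\beta_sJ_{s-1}+\langle\mathsf G_s,y_s\rangle+\gamma_s\|p_s\|^2 .
$$
Since $f(w_{s-1})\ge f(y)+\Delta$, inequality (2.1) gives $\langle\mathsf g(w_{s-1}),y_s\rangle\le-\Delta-c\|y_s\|^2/2$. Unrolling the recursion and using (2.5), we obtain
$$
\theta_tJ_t\le-\frac{20}{21}\Delta+\theta_tQ_t+\theta_tZ_t.\tag{3.8}
$$

Because $h(w_t)<0$, the point $w_t+\varepsilon(y-w_t)$ lies in $X$ for small $\varepsilon>0$. Thus $\langle\nu_t,w_t-y\rangle\ge0$, and
$$
J_t\ge\langle v_t,w_t-y\rangle=\gamma_t\|v_t\|^2-\langle v_t,y_t\rangle\ge-\|p_t\|\|y_t\| .
$$
If $K_t\le c\Delta/64$, then (2.3) and (3.7) give
$$
\theta_t\|p_t\|\|y_t\|\le\sqrt{K_t}\Big(\frac{\sqrt{K_t}}c+\sqrt{\frac{2\Delta}c}\Big)<\frac\Delta4 .
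$$
In that case (3.8) forces $\theta_tQ_t+\theta_tZ_t>\Delta/2$. □

### 3.4. Proof of Theorem 3.2(a)

We may assume $\kappa\Theta_t\le1$. Then (2.5) and (2.3) give $\tau_t\ge20\kappa\ge40$, so Lemma 3.6 applies at every $s\ge t$. We bound its three alternatives in turn.

*The energy.* By (3.2) and (2.4),
$$
\mathbb E[K_s|\mathcal F_{s-1}]\le K_{s-1}+\theta_s^2\Big(B^2+\frac{c(s-1)}{10}e_{s-2}\Big).
$$
By (3.6) and (2.6), the expectations of the last term sum over $s>t$ to at most $3B^2\Theta_t$. Also $\mathbb E[K_t]\le6B^2t\theta_t^2\le6B^2\Theta_t$. Proposition 2.1 gives
$$
\mathbb P\Big(\sup_{s\ge t}K_s>u\Big)\le\frac{9B^2\Theta_t}u\qquad(u>0).\tag{3.9}
$$
This estimate holds for every $t$ and does not involve the constraint. For $u=c\Delta/64$, its right side is $576\kappa\Theta_t$.

*The term $Q$.* Since $\gamma_s\le2\theta_s\theta_{s+1}/c$,
$$
\sup_{s\ge t}\theta_sQ_s\le\theta_tQ_t+\frac2c\sum_{s>t}\theta_s^2\theta_{s+1}\|p_s\|^2 .
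$$
The bounds $\pi_{s,t}\le s/t$ and (3.6) give $\mathbb E[Q_t]\le24B^2/c$. By (2.5), (2.6), and (3.6), the right side above has expectation at most $50B^2\Theta_t/c$. Markov's inequality bounds the probability that the supremum exceeds $\Delta/4$ by $200\kappa\Theta_t$.

*The noise.* We have $Z_s\le M_s:=\sum_{j\le s}\pi_{j,s}\langle\zeta_j,y_j\rangle$. Theorem 3.1, (2.3), and $\kappa\le\tau_t/20$ imply
$$
\mathbb E\big[\|y_s\|^2\big]\le\frac{4\Delta}c+\frac{52B^2}{c^2s}\le\frac\Delta c\Big(4+\frac{3\tau_t}s\Big)\qquad(s\ge1).
$$
Orthogonality of martingale differences and (2.5) then give $\mathbb E[M_t^2]\le7B^2\Delta\tau_t/c$.

For $s>t$ we have $\mathbb E[\|y_s\|^2]\le7\Delta/c$ and
$$
\mathbb E[\theta_s^2M_s^2|\mathcal F_{s-1}]\le\theta_{s-1}^2M_{s-1}^2+\theta_s^2B^2\|y_s\|^2 .
$$
Proposition 2.1 therefore gives
$$
\mathbb P\Big(\sup_{s\ge t}\theta_sZ_s>\frac\Delta4\Big)\le\frac{16}{\Delta^2}\cdot\frac{7B^2\Delta}c(\theta_t+\Theta_t)\le128\kappa\Theta_t .
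$$

The three bounds sum to less than $10^3\kappa\Theta_t$. □

### 3.5. Proof of Theorem 3.2(b)

To reach logarithmic memory, we need an exponential estimate of the energy.

**Lemma 3.7.** *Under (iv), for all $T\ge1$,*
$$
\mathbb E\Big[\exp\frac{\theta_TH_T}{640B^2}\Big]\le3T .
$$

*Proof.* The case $T=1$ is clear, so let $T\ge2$. Put $m:=\lceil T/2\rceil$ and $L:=20T\tau_T$. Choose $\ell_T=\ell_{T-1}:=L$ and
$$
\ell_{s-1}-\ell_s:=\begin{cases}s+1&(m\le s<T),\\0&(s<m).\end{cases}
$$
Then $\alpha_s\le T/L=\theta_T/20$ and $\ell_{s-1}/\ell_s\le21/20$. For $0\le s<T$, the difference $\ell_s-L$ is a sum of $\min\{T-s-1,\,T-m\}$ integers from $(T/2,T]$. Hence
$$
\frac{T(T-s)}4\le\ell_s\le L+\frac{T^2}2.\tag{3.10}
$$
We claim that
$$
\sum_{s=0}^{T-1}R_s\ge\frac{cT}{32}\sum_{s=0}^{T-1}\|z_s\|^2.\tag{3.11}
$$

By convexity, $f(u_s)-f(w^\star)\le\sum_{j=m}^s\alpha_j(\ell_s/\ell_j)e_j$. Exchange the order of summation and use $\sum_{s=j}^{T-1}(s+1)=\ell_{j-1}-L$ for $j\ge m$. This gives
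$$
\sum_{s=0}^{T-1}\frac{s+1}{\ell_s}\big(f(w_s)-f(u_s)\big)\ge\sum_{s=0}^{m-1}\frac{s+1}{\ell_s}e_s+\sum_{s=m}^{T-1}\frac{(s+1)L}{\ell_{s-1}\ell_s}e_s.\tag{3.12}
$$
We compare these coefficients with $q_s$. For every $s<T$,
$$
\alpha_{s+1}\lambda_{s+1}\le\frac L{20\ell_s}\le\frac1{20},\qquad\lambda_{s+2}\le\min\Big\{\frac{s+1}{20},\ \tau_T\Big\}.
$$

Let $s<m$. Then $q_s\le0.45(s+1)/\ell_{s+1}\le(s+1)/(2\ell_s)$. Here $u_s=w^\star$ and $\ell_s=\ell_0\ge T^2/4$. By (2.2), the unused half of the coefficient in (3.12) contributes
$$
\frac{s+1}{2\ell_s}e_s\ge\frac{c(s+1)\ell_s}4\|x_s\|^2\ge\frac{cT(s+1)^2}{16}\|x_s\|^2 .
$$

Let $s\ge m$. By (3.10),
$$
\lambda_{s+2}\ell_s\le\frac{(s+1)L}{20}+\frac{\tau_TT^2}2\le\frac{(s+1)L}{10}.
$$
It follows that
$$
q_s\le\frac{3(s+1)L}{4\ell_s\ell_{s+1}}\le\frac{(s+1)L}{\ell_{s-1}\ell_s}.
$$
In this range we also have $A_s(\ell_{s-1}-\ell_s)/2\ge cT(s+1)^2/16$.

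In both ranges, $\theta_{s+1}/(2c\ell_s)\ge\theta_TL/(2c\ell_s^2)=10T/(c\ell_s^2)$. Altogether,
$$
\sum_{s=0}^{T-1}R_s\ge\sum_{s=0}^{T-1}\Big(\frac{cT(s+1)^2}{16}\|x_s\|^2+\frac{10T}{c\ell_s^2}\|p_s\|^2\Big).
$$
Since $\|z_s\|^2\le2(s+1)^2\|x_s\|^2+72\|p_s\|^2/(c\ell_s)^2$, this proves (3.11).

By (3.10), $\sum_{s=0}^{T-1}1/\ell_s\le4(1+\log T)/T$. Multiply (3.3) by $\mu:=cT/(16B^2)$ and use (3.11) to get
$$
\frac{\theta_TH_T}{640B^2}\le\frac34(1+\log T)+\sum_{s=0}^{T-1}\Big(\langle\zeta_{s+1},-\mu z_s\rangle-\frac{B^2}2\|\mu z_s\|^2\Big).
$$
Each $z_s$ is $\mathcal F_s$-measurable. Proposition 2.2 bounds the expectation in the lemma by $\exp(\frac34(1+\log T))\le3T$. □

*Proof of Theorem 3.2(b).* The bound is trivial if $\tau_t<2$. Otherwise put $u:=c\Delta\tau_t/64$. By Lemma 3.7 and a union bound, we have $\theta_sH_s\le u$ for all $s\le t$ outside an event of probability at most $3t^2\exp(-\tau_t/(40960\kappa))$. When these inequalities hold,
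$$
K_t\le\frac{c\Delta}{64},\qquad\theta_tQ_t\le\theta_t\sum_{s=1}^t\frac st\cdot\frac{2u}{c(s+1)}\le\frac\Delta{32}.
$$
Next, apply Proposition 2.2 to the vectors $c\pi_{s,t}y_s/B^2$. Since $\pi_{s,t}^2\le\pi_{s,t}$, it gives $\mathbb E[\exp(cZ_t/B^2)]\le1$. Hence $\mathbb P(\theta_tZ_t>\Delta/4)\le\exp(-\tau_t/(4\kappa))$.

Lemma 3.6 now yields the stated bound. The last assertion follows from the Borel–Cantelli lemma. □

*Proof of Corollary 3.3.* Under the first hypothesis, (3.9) gives $K_t\to0$ almost surely. Under the second, Lemma 3.7 and the Borel–Cantelli lemma give the same conclusion. In both cases $\tau_t\to\infty$, so $w_t\to w^\star$ by (3.7). Continuity of the $h_i$ gives $I(w_t)\subset I(w^\star)$ for large $t$.

For an index set $I$, put $Y_I:=\{w\colon h_i(w)\le0\ (i\in I)\}$. If $\min_{Y_I}f<f(w^\star)$, apply Theorem 3.2 with $Y:=Y_I$ and $h:=\max_{i\notin I}h_i$. It shows that $I(w_t)=I$ occurs only finitely often, almost surely. There are finitely many sets $I$, so $w^\star$ minimizes $f$ over $Y_{I(w_t)}$ for all large $t$. In particular, $I(w_t)$ then contains every constraint whose deletion lowers the optimal value. □

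## 4. Examples and sharpness of the thresholds

**Theorem 4.1.** *Let $\kappa\ge400$.*

(a) *For every regular schedule with $c=1$, there are an instance of Problem 1.1 in $\mathbb R^2$, an initial point, and an essential constraint with condition number $\kappa$ such that, for all $t\ge1$,*
$$
\mathbb P\big(h(w_s)<0\text{ for some }s\ge t\big)\ge\frac12\min\Big\{1,\ \frac\kappa{100}\sum_{s\ge t}(1-\beta_s)^2\Big\}.
$$
*If the series diverges, then $h(w_t)<0$ infinitely often, almost surely.*

(b) *There is an instance in $\mathbb R$ that satisfies (iv) and has an essential constraint with condition number $\kappa$ and the following property. Let the step sizes be arbitrary positive numbers, and let $(\beta_t)_{t\ge2}\subset[0,1)$ be deterministic with*
$$
\max_{2\le s\le t}\tau_s\le\frac{\kappa\log t}{2400}\quad\text{for infinitely many }t.
$$
*Then $h(w_t)<0$ infinitely often, almost surely.*

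*Proof.* (a) Write $w=(a,b)$. For $\eta\in[1,2]$, take
$$
f(a,b):=\tfrac12(a+1)^2+\tfrac\eta2b^2,\qquad Y:=(-\infty,1]\times[-1,1],\qquad h(a,b):=-a .
$$
Then $X=[0,1]\times[-1,1]$, $c=1$, and $\Delta=1/2$. Let the second component of the oracle be $\eta b$, without noise.

We first arrange that the second coordinate records the time. The projection acts coordinatewise, so $(b_t)$ is a deterministic run of (1.1) on $[-1,1]$. Theorem 3.1 with $B=2$ gives $|b_t|<1$ for $t\ge104$, whatever $b_0$ is.

Without projection we would have $b_t=b_0\phi_t(\eta)$, where $\phi_t$ is a polynomial of degree exactly $t$. Choose $\eta$ outside the countable set on which two of these polynomials agree. Then choose $b_0\ne0$ so small that $|b_0\phi_t(\eta)|<1$ for $t\le104$. The projection never acts on this coordinate, and $b_0,b_1,\ldots$ are distinct.

Let $\xi$ be uniform on $[0,1]$, and put $r_t:=\theta_t^2\min\{\kappa/100,\ \tau_t/5\}$. Define the first component of the oracle by
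$$
\mathsf G^{(1)}((a,b),\xi):=a+1+5\tau_t\big(r_t-\mathbf 1_{\{\xi\le r_t\}}\big)\quad\text{if }b=b_{t-1},
$$
and by $a+1$ for all other $b$. The oracle is unbiased, and its second moment is at most $8+25\tau_t^2r_t\le\kappa/2=:B^2$. The condition number is therefore $\kappa$.

We always have $\mathsf G^{(1)}\le3$, so $\beta_t\mathsf d^{(1)}_{t-1}\ge-3\lambda_t$. On the event $\{\xi_{t-1}\le r_t\}$,
$$
\mathsf d_t^{(1)}\ge-3\lambda_t-3+5\tau_t=2\tau_t>0,
$$
and hence $a_t>0$. These events are independent. By (2.5),
$$
\sum_{s\ge t}r_s\ge\Theta_t\min\{\kappa/100,\ \tau_t/5\}\ge\min\{\kappa\Theta_t/100,\ 4\}.
$$
The probability in (a) is at least $1-\exp(-\sum_{s\ge t}r_s)$, which gives the stated bound. If $\Theta_1=\infty$, then $\sum_sr_s=\infty$, and the second Borel–Cantelli lemma applies.

(b) Take
$$
f(w):=\tfrac12(w+1)^2,\qquad Y:=(-\infty,1],\qquad h(w):=-w,\qquad\mathsf G(w,\xi):=w+1-\sigma\xi,
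$$
where $\xi$ is a fair random sign. Put $B:=2+\sigma$, and choose $\sigma$ so that $2B^2=\kappa$. Then $\sigma\ge12$, and $N:=\sigma^2/144$ satisfies $N\ge\kappa/400\ge1$. As before, $\mathsf d_t>0$ implies $w_t>0$.

Let $T$ be a large time at which the hypothesis holds. Put
$$
\tau:=\frac{\kappa\log T}{2400},\qquad k:=\lceil\tau\log(4B\tau)\rceil .
$$
For $2\le s\le T$ we have $\beta_s\le1-1/\tau$. Since $|\mathsf d_1|\le2B$, induction gives $|\mathsf d_s|\le2B\tau$. Also $\pi_{t-k,t}\le1/(4B\tau)$ for $k<t\le T$, so
$$
\mathsf d_t\ge-\frac12+\sum_{s=t-k+1}^t\pi_{s,t}(\sigma\xi_{s-1}-2).
$$
Because $\pi_{t,t}=1$, we have $\mathsf d_t>0$ on the event
$$
E_t:=\Big\{\sum_{s=t-k+1}^t\pi_{s,t}(\sigma\xi_{s-1}-3)\ge0\Big\}.
$$

To estimate $\mathbb P(E_t)$, split the indices into residue classes modulo $j:=\lceil\tau/N\rceil$. Within a class, list the weights backward in time as $\omega_0,\omega_1,\ldots$. They satisfy $\omega_{i+1}\le\exp(-1/N)\,\omega_i$, and therefore
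$$
\Big(\sum_i\omega_i\Big)^2\le\frac2{1-\exp(-1/N)}\sum_i\omega_i^2\le4N\sum_i\omega_i^2 .
$$
Let $S$ be the corresponding weighted sum of signs. It is symmetric and satisfies $\mathbb E[S^4]\le3\,\mathbb E[S^2]^2$. The Paley–Zygmund inequality shows that $S\ge\frac12(\sum_i\omega_i^2)^{1/2}$ with probability at least $3/32$. On that event, $\sigma S\ge3\sum_i\omega_i$.

The classes are independent, so
$$
\mathbb P(E_t)\ge(3/32)^j\ge\exp(-3-3\tau/N)\ge\exp(-3)\,T^{-1/2}.
$$
The interval $(T/2,T]$ contains $\lfloor T/(2k)\rfloor$ disjoint windows of length $k=\mathcal O(\log T\log\log T)$, and their events $E_t$ are independent. Thus the probability that $w_t>0$ for some $t\in(T/2,T]$ tends to 1 along the chosen times $T$. This implies the assertion. □

The proof of (b) uses only $|\mathsf d_1|\le2B$ about the first step. It therefore covers the initialization $\mathsf d_0=-\mathsf G(w_0,\xi_0)$ and the parameters $0\le\beta_t\le1/t$ of [14].

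Combining Theorems 3.2 and 4.1 answers the question posed in Section 1.

**Corollary 4.2.** *Fix a regular sequence $(\beta_t)$, and use the step sizes of Definition 1.3.*

(a) *Method (1.1) identifies every essential constraint of every instance of Problem 1.1, from every initial point, if and only if $\sum_t(1-\beta_t)^2<\infty$.*

(b) *It does so for every instance satisfying (iv) if and only if $(1-\beta_t)\log t\to0$.*

The last example shows that nonsmoothness is an obstacle separate from noise.

**Example 4.3.** Let
$$
f(a,b):=|a-3b|+b+\tfrac12(a^2+b^2),\qquad X:=[-1,1]\times[0,1].
$$
Use exact subgradients, with the convention $\operatorname{sign}0=1$. The solution is the origin. The constraint $b\ge0$ is essential, because $f(-3\varepsilon,-\varepsilon)<0$ for small $\varepsilon>0$.

Take $\beta_t=0$ and positive step sizes with $\sum_t\gamma_t=\infty$. At a point $(a,0)$ with $a\ge0$, the second component of the subgradient is $-2$, so the next iterate has $b>0$. At a point $(a,0)$ with $a<0$, the first coordinate increases by at least $\gamma_t$ or becomes positive. The classical method therefore has $b_t>0$ infinitely often. With the same oracle, Theorem 3.2(b) gives $b_t=0$ for all large $t$ under every regular schedule with $\tau_t/\log t\to\infty$.

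## 5. Conclusion

The normal component stored in the conjugate gradient-like direction gives the projected subgradient method a property that the classical method lacks: it can settle exactly on the essential constraints of a nonsmooth strongly convex problem. Among regular schedules, this happens for all problems precisely when $\sum_t(1-\beta_t)^2<\infty$ under a second-moment bound, and precisely when $(1-\beta_t)\log t\to0$ under a uniform bound. The $\mathcal O(t^{-1})$ rate is retained in both cases.

The analysis requires deterministic $\beta_t$ and a known $c$, and it concerns the constraints only, not the kinks of $f$. The example in Theorem 4.1(a) uses noise whose distribution depends on the point, as condition (iii) permits. The optimal constant in the threshold $\kappa\log t$ remains open.
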